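# Interacting Ghost Cars and the Lovász Number: Private Counting among Colluding Tracking Points

Claude

*Autonomous unpublished manuscript*

**Keywords:** Differential Privacy, Traffic Monitoring, Distributed Noise Generation, Lovász Number

**Abstract:** We ask how accurately the tracking points of a city can publish traffic counts when there is no trusted curator and most points may collude. Points communicate over private channels, and coalitions are passive and computationally unbounded. For every collusion pattern and every linear statistic of unbounded counts, we show that one semidefinite program gives the optimal mean squared error. The answer is exact up to a factor $1+O(\rho)$ under $\rho$-zero-concentrated differential privacy with $\rho\le1$. Under pure $\varepsilon$ differential privacy with $\varepsilon\le 1$, it is exact up to a factor logarithmic in the number of privacy demands. For a total count, the value of the program is the Lovász number of the graph that records which trusted sets intersect. For constant $\varepsilon$, this determines the error of bit summation on trust graphs up to a logarithmic factor, where earlier bounds were polynomially apart. Our protocol sends a noise value along each route and lets a tracking point veto values that meet there. This preprocessing is independent of the data, but may take exponential time.

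## 1 INTRODUCTION

Traffic data is collected by many devices, each of which sees a small part of a city. Differential privacy (DP) limits what published statistics reveal about a driver, but its most accurate algorithms assume a curator who sees everything. Building such a curator is itself a privacy risk.

(Gelderie et al., 2024) studied how to move noise generation to the *tracking points* that observe the vehicles. Their distributed algorithms attach noise to *ghost cars*, which travel through the city like real ones. They found an apparent trade-off: their simplest algorithm is centralized, while the algorithm with one independent ghost per route is distributed but noisier. They also point out that their tracking points do not provide DP on their own.

We study the question behind this trade-off. Suppose that a driver trusts only the tracking points she passes, and that all other points may collude with the server. What is the least noise that any protocol can achieve? More generally, we allow an arbitrary list of *demands*, each requiring that one count stay private from everybody outside a given *trust set*.

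The answer is that ghost cars are essentially optimal, provided that they interact where their routes meet. Throughout, channels are private, coalitions are passive and computationally unbounded, and statistics are linear in the counts. We prove the following.

- We define a semidefinite program with value $\Lambda(W)$ for each statistic $W$. For unbounded counts, the optimal mean squared error under $\rho$-zero-concentrated DP ($\rho$-zCDP) lies between $\Lambda(W)/(e^{2\rho}-1)$ and $\Lambda(W)/(2\rho)$. The lower bound covers all interactive protocols.
- With $N$ demands, pure $\varepsilon$ DP is achievable with error $O(\Lambda(W)\log(eN)/\varepsilon^2)$. For $\varepsilon\le1$ and unbounded counts, only the logarithm can be improved.
- For a total count, $\Lambda$ is the Lovász number $\vartheta$ of the intersection graph of the trust sets. For constant $\varepsilon$, a lower bound $\Omega(\vartheta)$ holds even when every count is a single bit.

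As an example, take five tracking points on a ring road and five routes, each visiting two consecutive points. Independent ghosts give five times the variance of a curator. Adding independent noise at each point and summing securely gives $5/2$ times. The optimal factor, as $\rho\to0$, is $\sqrt5$.

The protocol rests on one observation. The noise protecting a route must be unpredictable *given all other noise*. For Gaussian noise this is a condition on the inverse covariance matrix. An off-diagonal entry of that matrix can be enforced by a single tracking point that sees both ghosts, using rejection sampling. Entries belonging to disjoint routes cannot be enforced in this way, and our lower bound shows that no other method gets around this.

**Related Work** The closest earlier result concerns DP on trust graphs (Ghazi et al., 2025), where each party trusts its neighbors. For summation at constant $\varepsilon$, they bound the error from above by a fractional domination number and from below by a packing number, and leave the gap open. Section 5.1 shows that both bounds can be polynomially far from the truth.

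With an honest majority, secure computation emulates a curator (Ben-Or et al., 1988). This extends to all patterns in which any two trust sets intersect (Hirt and Maurer, 2000). Distributed noise generation goes back to (Dwork et al., 2006), and correlated noise on networks is used, for example, by (Allouah et al., 2024). Limits of DP without an honest majority appear in (Beimel et al., 2008; McGregor et al., 2010; Kairouz et al., 2014). We use the factorization of transcript probabilities that underlies those works.

If all trust sets intersect, our program is the one behind the matrix mechanism (Li et al., 2015; Edmonds et al., 2020). In that central setting, (Nikolov and Tang, 2024) prove optimality of Gaussian noise through a Hammersley–Chapman–Robbins argument, which our lower bound extends. A logarithmic comparison of pure and approximate DP is due to (Nikolov et al., 2013). Central bounds for trees and continual counting are given in (Ghazi et al., 2023; Bairaktari et al., 2026).

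Orthogonal representations of graphs are due to (Lovász, 1979). (Vrana and Christandl, 2017) used them to impose a global quadratic constraint by local operations in entanglement distillation. Our vetoes are a probabilistic relative of that idea.

## 2 PRELIMINARIES

**Notation** We write $e_r$ for a standard basis vector and $z_{-a}$ for the vector $z$ without coordinate $a$. For a positive definite matrix $Q$,

$$w^\top Q^{-1}w=\max_t\,\bigl(2w^\top t-t^\top Qt\bigr). \tag{1}$$

If $z\sim\mathcal N(0,\sigma^2Q^{-1})$, then $z_a$ given $z_{-a}$ is Gaussian with variance $\sigma^2/Q_{aa}$. The Laplace distribution $\mathsf{Lap}(b)$ has density $e^{-|y|/b}/(2b)$ and variance $2b^2$.

**Differential Privacy** Let $P,P'$ be the distributions of an observation on two adjacent inputs. Each of the following conditions is required in both orders.

- $(\varepsilon,\delta)$ DP means $P(S)\le e^\varepsilon P'(S)+\delta$ for all events $S$. The case $\delta=0$ is $\varepsilon$ DP.
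- $\rho$-zCDP means $D_\alpha(P\|P')\le\alpha\rho$ for all $\alpha>1$, where $D_\alpha$ is the Rényi divergence (Bun and Steinke, 2016).

Both notions survive post-processing. Adding $\mathcal N(0,\sigma^2)$ to a count gives $1/(2\sigma^2)$-zCDP. The divergence $\chi^2(P\|P')=\mathbb E_{P'}(dP/dP'-1)^2$ is at most $e^{2\rho}-1$ under $\rho$-zCDP, and at most $(e^\varepsilon-1)^2$ under $\varepsilon$ DP.

**The Lovász Number** For a graph $G$, the number $\vartheta(G)$ is the minimum of $\|c\|^2$ over a vector $c$ and unit vectors $u_a$, one per vertex. The constraints are $|\langle c,u_a\rangle|\ge1$ for all $a$, and $u_a\perp u_b$ whenever $a\ne b$ are non-adjacent.

We use three known values. The five-cycle has $\vartheta=\sqrt5$. For $k\ge2h$, the intersection graph of the $h$-subsets of a $k$-set has $\vartheta=k/h$ (both from Lovász, 1979). A uniformly random graph on $M$ vertices has $\vartheta=\Theta(\sqrt M)$ with high probability (Juhász, 1982).

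## 3 PROBLEM STATEMENT AND ARCHITECTURE

There is a finite set $V$ of tracking points, and a server. Vehicles belong to a finite set $\mathcal R$ of *types*, for example routes. The input is $x\in\mathbb N_0^{\mathcal R}$, where $x_r$ counts the vehicles of type $r$. The count $x_r$ is given to a nonempty set $O_r\subseteq V$ of *observers*.

A protocol proceeds in rounds and terminates almost surely. Parties have independent private coins and pairwise private channels. Messages may be real numbers. At the end, the server outputs an estimate $A$ of $Wx$, for a public matrix $W$. The *error* of the protocol is

$$\max_i\ \sup_x\ \mathbb E\,\bigl(A_i-(Wx)_i\bigr)^2 .$$

**Definition 1 (Demand).** A *demand* is a pair $a=(r_a,H_a)$ with $O_{r_a}\subseteq H_a\subseteq V$. Let $\mathsf{View}_a(x)$ consist of the inputs, coins and messages of the server and of all points outside $H_a$. A protocol is *private*, in any of the above senses, if for every demand $a$ that notion holds for $\mathsf{View}_a(x)$ and $\mathsf{View}_a(x+e_{r_a})$, for all $x$.

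We fix a set $\mathcal D$ of $N$ demands in which every type occurs. The *overlap graph* $G$ has vertex set $\mathcal D$ and joins $a\neq b$ if $H_a\cap H_b\ne\emptyset$. For each row $i$ of $W$, define $w_i\in\mathbb R^{\mathcal D}$ by $w_{i,a}=W_{i,r_a}$.

**Definition 2 (Admissible Matrix).** A positive definite matrix $Q\in\mathbb R^{\mathcal D\times\mathcal D}$ is *admissible* if its diagonal entries are $1$, and $Q_{ab}=0$ whenever $H_a\cap H_b=\emptyset$. We put

$$\Lambda(W)=\inf_{Q\text{ admissible}}\ \max_i\ w_i^\top Q^{-1}w_i .$$

By Schur complements, this is a semidefinite program. An admissible matrix has trace $N$, so

$$\|w\|^2\le N\,w^\top Q^{-1}w. \tag{2}$$

The following reformulation is proved in the appendix.

**Lemma 1.** *$\Lambda(W)$ is the infimum of $\max_i\|c_i\|^2$ over vectors $c_i,u_a$ with $\|u_a\|\le1$, $\langle c_i,u_a\rangle=w_{i,a}$, and $u_a\perp u_b$ whenever $H_a\cap H_b=\emptyset$. For the total count $\sum_rx_r$, it equals $\vartheta(G)$.*

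**Discussion:** Three instances are worth keeping in mind.

- *Route trust.* Each route is a type with one demand. Its observers and its trust set are the points on the route.
- *Threshold collusion.* Each of $k$ points observes one count, and any $k-h$ points may collude. There is a demand $(j,H)$ for every $h$-set $H$ containing $j$.
- *Trust graphs.* Each party observes one count, and its trust set is its closed neighborhood.

Adjacent inputs differ by the presence of one vehicle. Changing the route of a vehicle amounts to two such steps.

## 4 DIFFERENTIAL PRIVACY AMONG COLLUDING TRACKING POINTS

### 4.1 Interacting Ghost Cars

Algorithm 1 creates one ghost $z_a$ per demand, known only inside $H_a$. Under route trust, the ghost simply drives along its route.

```
public: admissible Q, scale σ, bound B
1  repeat
2     for every demand a
3        a point of H_a draws z_a from N(0,σ²) conditioned on |z_a| ≤ B
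            and tells the other points of H_a
4     for every pair {a,b} of distinct demands with Q_ab ≠ 0
5        a fixed point of H_a ∩ H_b lets the pair pass with probability
            exp( −(Q_ab·z_a·z_b + |Q_ab|·B²)/σ² )
            and otherwise sends a veto to the server
6  until the server announces that there was no veto
7  for every type r
8     one observer publishes  y_r = x_r + Σ_{a: r_a = r} z_a + ζ_r
9  the server outputs W·y
```
*Algorithm 1: Interacting ghost cars.*

The observer in line 8 belongs to every trust set of its type, so it knows the required ghosts. It draws the small extra noise $\zeta_r$ with fresh coins, possibly depending on those ghosts. We specify $\zeta_r$ below.

**Lemma 2.** *The accepted vector $z$ has distribution $\mathcal N(0,\sigma^2Q^{-1})$ conditioned on $[-B,B]^N$. For a demand $a=(r,H)$, the view $\mathsf{View}_a$ is a randomized function of $(z_{-a},y_r)$, and this function does not depend on $x_r$.*

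*Proof.* The quantity in line 5 is at most $1$. On the cube, the density of a proposal times its probability of passing is proportional to

$$\prod_a e^{-z_a^2/(2\sigma^2)}\prod_{\{a,b\}}e^{-Q_{ab}z_az_b/\sigma^2}=e^{-z^\top Qz/(2\sigma^2)} .$$

This proves the first claim.

Attempts are independent and do not use the input. Hence the failed attempts, including their number, are independent of the accepted one and can be simulated from scratch.

In the accepted attempt, no point of $H$ sends a veto. Every test involving $z_a$ is performed inside $H$. Conditioned on $z$ and on acceptance, the coins used outside $H$ therefore have a distribution that depends only on $z_{-a}$. Finally, each $y_{r'}$ with $r'\ne r$ is computed from $x_{r'}$, $z_{-a}$ and fresh coins. □

Without the bound $B$, privacy would now be immediate, since $z_a$ would have conditional variance $\sigma^2$. The bound is needed for line 5, and a little Laplace noise repairs its effect.

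**Theorem 3.** *Let $Q$ be admissible and $\rho,\gamma>0$. Algorithm 1 can be instantiated so that it is $\rho$-zCDP and, for all $x$ and $i$,*

$$\mathbb E\,(A_i-(Wx)_i)^2\le(1+\gamma)\,\frac{w_i^\top Q^{-1}w_i}{2\rho}.$$

*Proof.* Fix a small $\eta>0$. Run the algorithm with $Q'=(1-\eta)Q+\eta I$ and

$$\sigma^2=\frac{1+\eta}{2\rho},\qquad \zeta_r\sim\mathsf{Lap}(\tau),\qquad \tau^2=\frac{\eta\sigma^2}{2N}.$$

Let $\beta$ be the probability that $\mathcal N(0,\sigma^2Q'^{-1})$ leaves $[-B,B]^N$. Since $Q'\succeq\eta I$, we can make $\beta$ as small as we wish by a choice of $B$ that does not depend on $Q$.

For accuracy, take $\beta\le\eta$. Conditioning on the cube preserves the zero mean and increases second moments by a factor of at most $1/(1-\eta)$. Using $Q'\succeq(1-\eta)Q$ and eq. (2), the mean squared error is at most

$$\frac{\sigma^2\,w_i^\top Q^{-1}w_i}{(1-\eta)^2}+2\tau^2\|w_i\|^2\le\sigma^2\Bigl(\frac1{(1-\eta)^2}+\eta\Bigr)w_i^\top Q^{-1}w_i .$$

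For small enough $\eta$, this is the claimed bound.

For privacy, fix a demand $a=(r,H)$. Let $p,q$ be the densities of $(z_{-a},y_r)$ on two adjacent inputs, in either order. Let $\bar p,\bar q$ be the corresponding densities when $z$ is not conditioned on the cube. Then

$$\|p-\bar p\|_1,\ \|q-\bar q\|_1\le2\beta,\qquad D_\alpha(\bar p\|\bar q)\le\frac{\alpha}{2\sigma^2}=\frac{\alpha\rho}{1+\eta}.$$

Because of $\zeta_r$, both pairs of densities take values in the convex cone

$$\mathcal K=\{(s,t): e^{-1/\tau}t\le s\le e^{1/\tau}t\}.$$

In particular $D_\alpha(p\|q)\le1/\tau$, which is at most $\alpha\rho$ for $\alpha\ge\alpha_0:=1/(\tau\rho)$.

For $1<\alpha\le\alpha_0$, put $\phi_\alpha(s,t)=(s^\alpha t^{1-\alpha}-s)/(\alpha-1)$. With $\lambda=s/t$, its partial derivatives are

$$\lambda^{\alpha-1}+\frac{\lambda^{\alpha-1}-1}{\alpha-1}\qquad\text{and}\qquad-\lambda^\alpha .$$

On $\mathcal K$ they are bounded by a constant $C$ depending only on $\tau$ and $\alpha_0$. Hence $J=\int\phi_\alpha(p,q)$ differs from $\int\phi_\alpha(\bar p,\bar q)$ by at most $4C\beta$. Moreover, $D_\alpha(p\|q)=\ln(1+(\alpha-1)J)/(\alpha-1)$ is a 1-Lipschitz function of $J\ge0$. Thus

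$$D_\alpha(p\|q)\le\frac{\alpha\rho}{1+\eta}+4C\beta\le\alpha\rho$$

once $\beta$ is small enough. Lemma 2 completes the proof. □

### 4.2 Pure Differential Privacy

Gaussian tails are too light for pure DP. It suffices, however, to add Laplace noise *rarely*. We use the following lemma, proved in the appendix.

**Lemma 4.** *Let $\varepsilon>0$, $\gamma\in(0,1]$ and $\sigma^2=64(2+\ln(1/\gamma))/\varepsilon^2$. Let $\psi$ equal $1-\gamma$ on $[-B/3,B/3]$, vanish outside $[-2B/3,2B/3]$, and be linear in between. Given $z$, let $\zeta=0$ with probability $\psi(z)$, and let $\zeta\sim\mathsf{Lap}(8/\varepsilon)$ otherwise.*

*If $B$ is sufficiently large, then the following holds for every $m\in\mathbb R$. When $z$ has distribution $\mathcal N(m,\sigma^2)$ conditioned on $[-B,B]$, the logarithm of the density of $z+\zeta$ is $\varepsilon$-Lipschitz.*

**Theorem 5.** *Let $Q$ be admissible and $\varepsilon>0$. Algorithm 1 can be instantiated so that it is $\varepsilon$ DP and, for all $x$ and $i$,*

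$$\mathbb E\,(A_i-(Wx)_i)^2\le\frac{C\ln(eN)}{\varepsilon^2}\,w_i^\top Q^{-1}w_i,$$

*where $C$ is an absolute constant.*

*Proof.* Take $\gamma=1/N$ and $\sigma$ as in Lemma 4. For each demand $a$, draw $\zeta^{(a)}$ from $z_a$ as in that lemma, independently. Put $\zeta_r=\sum_{a:r_a=r}\zeta^{(a)}$.

Given any value of $z_{-a}$, the ghost $z_a$ is a Gaussian of variance $\sigma^2$ conditioned on $[-B,B]$. By Lemma 4, $x_{r_a}+z_a+\zeta^{(a)}$ is then $\varepsilon$ DP. The remaining summands of $y_{r_a}$ depend only on $z_{-a}$ and fresh coins. Privacy follows from Lemma 2.

Choose $B$ so large that the unconditioned Gaussian lies in the cube with probability at least $1/2$, and that $\Pr[|z_a|>B/3]\le\gamma$ for all $a$. Given $z$, the $\zeta^{(a)}$ are independent with mean zero. Each is nonzero with overall probability at most $2\gamma$. The mean squared error is therefore at most

$$2\sigma^2\,w_i^\top Q^{-1}w_i+\frac{256}{\varepsilon^2N}\|w_i\|^2 .$$

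Now apply eq. (2). □

### 4.3 No Protocol Does Better

We need the standard factorization of a protocol across a cut. For $H\subseteq V$, let $\pi_H$ be the list of messages with exactly one endpoint in $H$. Let $x^H$ be the inputs of the points in $H$.

**Lemma 6.** *The probability of a view of the parties outside $H$ has the form $f_H(\pi_H;x^H)\cdot g_H$, where $g_H$ depends only on that view.*

*Proof.* Expand the probability round by round. The coins inside $H$ are independent of those outside, and the two sides affect each other only through $\pi_H$. Hence, given the outside view so far, the distribution of the next messages leaving $H$ depends only on $x^H$ and the earlier part of $\pi_H$. Collect these factors in $f_H$. The other factors describe the actions of outside parties, whose inputs are part of the view. □

Below we only compare finitely many inputs. For real messages, the factors of $f_H$ are read as densities with respect to the sum of the corresponding conditional distributions over those inputs.

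**Theorem 7.** *Let $n\ge1$ and $\kappa>0$, and consider a protocol on the inputs $\{0,\dots,n\}^{\mathcal R}$. Suppose that $A_i$ has mean squared error at most $v_i$ on all these inputs, and that*

$$\chi^2\bigl(\mathsf{View}_a(x+e_{r_a})\,\big\|\,\mathsf{View}_a(x)\bigr)\le\kappa$$

*for all demands $a$ and all adjacent pairs among them. Then there is an admissible $Q$ such that, for all $i$,*

$$w_i^\top Q^{-1}w_i\le\Bigl(\sqrt\kappa+\frac{2\sqrt N}{n}\Bigr)^2v_i .$$

*Proof.* Draw $x$ uniformly from $\{0,\dots,n-1\}^{\mathcal R}$ and run the protocol. We work in the Hilbert space of square-integrable random variables of this experiment. Write $\mathbb E_x$ for expectations on a fixed input $x$.

Let $L_a^x$ be the likelihood ratio of $\mathsf{View}_a(x+e_{r_a})$ with respect to $\mathsf{View}_a(x)$, and put $Z_a=L^x_a-1$. Then $\mathbb E_xZ_a=0$ and $\|Z_a\|^2\le\kappa$.

*Disjoint trust sets give orthogonal vectors.* Suppose $H_a\cap H_b=\emptyset$, so that $r_a\ne r_b$. By Lemma 6,

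$$L_b^x=\frac{f_{H_b}\bigl(\pi_{H_b};(x+e_{r_b})^{H_b}\bigr)}{f_{H_b}\bigl(\pi_{H_b};x^{H_b}\bigr)} .$$

All points of $H_b$ lie outside $H_a$, so $L_b^x$ is a function of $\mathsf{View}_a$. No point of $H_b$ observes $x_{r_a}$, so $L_b^x$ and $L_b^{x+e_{r_a}}$ are the same function. Consequently

$$\mathbb E_x[L_a^xL_b^x]=\mathbb E_{x+e_{r_a}}[L_b^x]=\mathbb E_{x+e_{r_a}}\bigl[L_b^{x+e_{r_a}}\bigr]=1,$$

and hence $\langle Z_a,Z_b\rangle=0$.

*The errors correlate with these vectors.* Let $E_i=A_i-(Wx)_i$ and $b_i(x)=\mathbb E_xE_i$. Then $\|E_i\|^2\le v_i$ and $|b_i(x)|\le\sqrt{v_i}$. The output belongs to every view, so

$$\mathbb E_x[E_iZ_a]=\mathbb E_{x+e_{r_a}}A_i-\mathbb E_xA_i=w_{i,a}+b_i(x+e_{r_a})-b_i(x).$$

On averaging over $x$, the bias terms telescope. Thus

$$\langle E_i,Z_a\rangle=w_{i,a}+\eta_{i,a},\qquad|\eta_{i,a}|\le2\sqrt{v_i}/n .$$

*Construction of $Q$.* Let $\Gamma$ be the Gram matrix of the $Z_a$, and let $s=2\sqrt{\kappa N}/n$. For $t\in\mathbb R^{\mathcal D}$, put $Z_t=\sum_at_aZ_a$. Then

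$$
\begin{aligned}
2w_i^\top t-t^\top(\Gamma+sI)t
&=\bigl(2\langle E_i,Z_t\rangle-\|Z_t\|^2\bigr)+\bigl(-2\eta_i^\top t-s\|t\|^2\bigr)\\
&\le v_i+\frac{\|\eta_i\|^2}{s}\le v_i\Bigl(1+\frac{4N}{n^2s}\Bigr).
\end{aligned}
$$

Obtain $Q$ from $(\Gamma+sI)/(\kappa+s)$ by raising the diagonal entries to $1$. It is admissible, and eq. (1) gives

$$w_i^\top Q^{-1}w_i\le(\kappa+s)\Bigl(1+\frac{4N}{n^2s}\Bigr)v_i=\Bigl(\sqrt\kappa+\frac{2\sqrt N}n\Bigr)^2v_i. \qquad\square$$

Letting $n\to\infty$ in Theorem 7 and combining it with Theorems 3 and 5 gives our main result.

**Corollary 8.** *Fix any demands and any $W$, and let the counts be unbounded. The infimum $\mathrm{err}_\rho$ of the error over all $\rho$-zCDP protocols, and the infimum $\mathrm{err}_\varepsilon$ over all $\varepsilon$ DP protocols, satisfy*

$$\frac{\Lambda(W)}{e^{2\rho}-1}\le\mathrm{err}_\rho\le\frac{\Lambda(W)}{2\rho},\qquad
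\frac{\Lambda(W)}{(e^\varepsilon-1)^2}\le\mathrm{err}_\varepsilon\le\frac{C\ln(eN)\,\Lambda(W)}{\varepsilon^2}.$$

*For the total count, $\Lambda(W)=\vartheta(G)$.*

The Lovász number is an obstacle for small counts and for approximate DP as well.

**Theorem 9.** *Let $\delta<1$, and let a protocol be $(\varepsilon,\delta)$ DP on the inputs $\{0,1\}^{\mathcal R}$. On some such input, its estimate of the total count has mean squared error at least*

$$\frac{1-\delta}{2(1+e^\varepsilon)}\,\vartheta(G).$$

*Proof.* Draw $x$ uniformly from $\{0,1\}^{\mathcal R}$. We may assume that $A$ is square-integrable. Put

$$p_a=\mathbb E[x_{r_a}\mid x_{-r_a},\mathsf{View}_a],\qquad U_a=x_{r_a}-p_a .$$

Then $U_a$ is orthogonal to every function of $(x_{-r_a},\mathsf{View}_a)$.

By Bayes' rule and Lemma 6, $U_b$ is a function of $\pi_{H_b}$ and $x^{H_b}$. If $H_a\cap H_b=\emptyset$, both are determined by $(x_{-r_a},\mathsf{View}_a)$. Hence $U_a\perp U_b$. Likewise, $E=\sum_rx_r-A$ satisfies

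$$\langle E,U_a\rangle=\langle x_{r_a},U_a\rangle=\|U_a\|^2 .$$

Under $(\varepsilon,\delta)$ DP, every guess of a uniform bit is wrong with probability at least $(1-\delta)/(1+e^\varepsilon)$. Therefore

$$\|U_a\|^2=\mathbb E[p_a(1-p_a)]\ge\tfrac12\,\mathbb E\min(p_a,1-p_a)\ge\lambda:=\frac{1-\delta}{2(1+e^\varepsilon)} .$$

The vectors $u_a=U_a/\|U_a\|$ and $c=E/\sqrt\lambda$ are feasible in the definition of $\vartheta(G)$. Thus $\|E\|^2\ge\lambda\vartheta(G)$. □

## 5 COMPARISON OF APPROACHES

### 5.1 Noise

**Total counts.** Table 1 compares methods under route trust. One instance is the ring from the introduction. For the other, take a uniformly random graph on $M$ vertices. Create a tracking point for each edge, and for each vertex a route through the points of its edges. The overlap graph is the random graph itself. Each point lies on two routes, so independent noise added at the points must have total variance at least $M/2$.

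*Table 1: Variance of the total count under $\rho$-zCDP, in units of $1/(2\rho)$, as $\rho\to0$. The last column holds with high probability.*

| Method | Five-point ring | Random instance |
|---|---|---|
| Trusted curator | $1$ | $1$ |
| Lower bound from disjoint routes | $2$ | $O(\log M)$ |
| **Optimum (Corollary 8)** | $\sqrt5$ | $\Theta(\sqrt M)$ |
| Independent noise per point, summed securely | $5/2$ | $\ge M/2$ |
| Independent ghost per route | $5$ | $M$ |

**Trust graphs.** On a trust graph with $N$ parties, the overlap graph $G$ joins parties at distance at most two. For constant $\varepsilon$, Theorems 5 and 9 place the optimal error of $\varepsilon$ DP bit summation between $\Omega(\vartheta(G))$ and $O(\vartheta(G)\log N)$.

To compare with (Ghazi et al., 2025), make every vertex and every edge of the random graph a party. Join each edge party to its two endpoints and to all other edge parties. With high probability $N=\Theta(M^2)$, and $G$ is the random graph together with vertices adjacent to everything. These extra vertices do not change $\vartheta$. The packing number is then $O(\log N)$ and the fractional domination number is $\Omega(\sqrt N)$. The true error is $N^{1/4}$ up to a logarithmic factor.

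**Threshold collusion.** Demands with the same trust set can share a vector in the definition of $\vartheta$. Hence $\vartheta(G)=k/h$ for $h\le k/2$, whereas $\vartheta(G)=1$ for $h>k/2$. The usual protocol lets every party add a $1/h$ share of the Gaussian variance before a secure summation. Without an honest majority, it is therefore optimal up to a factor $1+O(\rho)$ for $\rho\le1$. Counting disjoint trust sets would only give $\lfloor k/h\rfloor$.

**Route prefixes.** The statistic of (Gelderie et al., 2024) counts the vehicles with a given start time and route prefix. Take types to be pairs of a start time and a route with at most $T$ points, under route trust.

Each row of $W$ involves routes with a common first point. Given any positive definite $Q$ with unit diagonal, set to zero all entries between routes with different first points. The result is admissible, and eq. (1) shows that no $w_i^\top Q^{-1}w_i$ increases. So $\Lambda(W)$ is the same as with a curator. Taking $u_a$ in Lemma 1 to be $T^{-1/2}$ times the indicator vector of the prefixes of $r_a$ gives $\Lambda(W)\le T$.

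No vetoes are needed here. The first point of a route belongs to all trust sets in its block of $Q$, so it can sample that block of ghosts alone. The last point of a prefix can publish the corresponding coordinate of $Wy$ as soon as the vehicles arrive. For this statistic, distribution costs no accuracy beyond the factor $1+O(\rho)$.

### 5.2 Computational Complexity

The veto loop does not use the data and can run in advance. An attempt succeeds with probability at least $\exp(-N^2B^2/\sigma^2)$. Our general bound on the running time is therefore exponential, and we do not know whether this is necessary.

When trust sets are geographically small, the loop can be confined to districts. We use the shifting technique of (Baker, 1994).

**Proposition 10.** *Let $\gamma\in(0,1)$ and let $\mathcal P_1,\dots,\mathcal P_\ell$ be partitions of $V$ into districts. Suppose that every trust set lies within one district in at least $(1-\gamma)\ell$ of the partitions. Suppose also that every district meets the trust sets of at most $M$ demands.*

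*Then Theorem 3 holds with $(1+\gamma)/(1-\gamma)$ in place of $1+\gamma$, for a protocol that runs a separate veto loop in each district. The expected number of attempts per district is bounded in terms of $M,\ell,\gamma,\rho$.*

*Proof.* Keep $Q'$ and $\sigma$ from the proof of Theorem 3. Let $S_j$ be the demands whose trust sets are not cut by $\mathcal P_j$. The principal submatrix $Q'[S_j]$ is block diagonal, with one block per district.

Sample each block by its own veto loop, using variance parameter $\sigma^2/((1-\gamma)\ell)$. Let $z^j$ be the resulting vector, extended by zero outside $S_j$, and use $z=\sum_jz^j$ in line 8.

Restricting $t$ to $S_j$ in eq. (1) can only decrease the maximum. Before conditioning on the cubes, the variance of $w_i^\top z$ is therefore at most $\sigma^2w_i^\top Q'^{-1}w_i/(1-\gamma)$. Given all ghosts of other demands, $z_a$ has variance at least $\sigma^2$.

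The rest of the proof of Theorem 3 applies with two changes. Each row of $Q$ has at most $M$ nonzero entries, so eq. (2) holds with $M$ in place of $N$, and we choose $\tau$ accordingly. Each demand has ghosts in at most $\ell$ districts. After fixing the ghosts of all other districts, the $L^1$ distances are at most $2\ell\beta$, where $\beta$ now refers to one district. All parameters thus depend only on $M,\ell,\gamma,\rho$. □

In a grid city with routes of at most $T$ points, take the $\ell=\lceil2T/\gamma\rceil$ diagonal shifts of a tiling by $\ell\times\ell$ squares. A route is cut by at most $2T$ of them. With one demand per route and a given $Q$, the expected sampling work per district is then independent of the size of the city.

## 6 CONCLUSION

For linear statistics and passive coalitions, the cost of doing without a curator depends on the trust sets only through which of them intersect. Intersecting sets can couple their noise, and disjoint sets force orthogonality. The resulting semidefinite program determines the optimal error under $\rho$-zCDP up to a factor $1+O(\rho)$, for $\rho\le1$ and unbounded counts. For totals, it is the Lovász number.

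Two questions remain open. One is whether this error can be reached with polynomial communication for every collusion pattern. The other is whether the logarithmic factor for pure DP is necessary for total counts. Nonlinear statistics, such as counts of routes that no trust set observes in full, lie outside our model.

## APPENDIX

### Proof of Lemma 1

An admissible $Q$ is the Gram matrix of unit vectors $u_a$ with the required orthogonality. The vectors $c_i=\sum_a(Q^{-1}w_i)_au_a$ satisfy $\langle c_i,u_a\rangle=w_{i,a}$ and $\|c_i\|^2=w_i^\top Q^{-1}w_i$.

Conversely, let $u_a,c_i$ be feasible, let $\Gamma$ be the Gram matrix of the $u_a$, and let $\eta\in(0,1)$. Obtain $Q$ from $(1-\eta)\Gamma$ by raising the diagonal entries to $1$. Then $Q\succeq(1-\eta)\Gamma+\eta I$, so $Q$ is admissible. With $u_t=\sum_at_au_a$,

$$2w_i^\top t-t^\top Qt\le2\langle c_i,u_t\rangle-(1-\eta)\|u_t\|^2\le\frac{\|c_i\|^2}{1-\eta}.$$

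Apply eq. (1) and let $\eta\to0$.

For the total count, $w$ is the all-ones vector. The first paragraph then produces a feasible solution in the definition of $\vartheta(G)$. Conversely, from any such solution, replacing $u_a$ by $u_a/\langle c,u_a\rangle$ gives a feasible solution here. □

### Proof of Lemma 4

Put $s=32+16\ln(1/\gamma)$ and $d=s/\varepsilon$, so that $d/\sigma^2=\varepsilon/4$. Assume $B\ge6d$. Let $\mu$ be the density of $z$. The density of $z+\zeta$ is

$$f=\psi\mu+h,\qquad h=\bigl((1-\psi)\mu\bigr)*\mathsf{Lap}(8/\varepsilon).$$

It is positive and locally Lipschitz, because $\psi$ vanishes near $\pm B$. Also $|h'|\le(\varepsilon/8)h$. It suffices to show $|f'|\le\varepsilon f$ almost everywhere. For $|y|>2B/3$ we have $f=h$, and there is nothing more to prove.

Let $|y|\le2B/3$ and put $g=|m-y|/\sigma^2$, so that $|\mu'(y)|=g\mu(y)$. Move from $y$ a distance $t\in[0,2d]$ in the direction of $m$, or in either direction if $y=m$. This stays inside $[-B,B]$ and multiplies $\mu$ by $\exp(gt-t^2/(2\sigma^2))$. Since $1-\psi\ge\gamma$,

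$$h(y)\ge\frac{\gamma\varepsilon}{16}\,\mu(y)\int_0^{2d}\exp\Bigl(gt-\frac{t^2}{2\sigma^2}-\frac{\varepsilon t}{8}\Bigr)dt. \tag{3}$$

As $g\ge0$, eq. (3) gives $\mu(y)\le Kh(y)$, where $K$ depends only on $\varepsilon$ and $\gamma$. Since $|\psi'|\le3/B$, for $B\ge12K/\varepsilon$ we obtain

$$|\psi'(y)|\,\mu(y)\le(\varepsilon/4)\,h(y).$$

Next we bound $\psi|\mu'|$. If $g\le\varepsilon/2$, then $\psi|\mu'|\le(\varepsilon/2)\psi\mu$. Otherwise put $u=g/\varepsilon>1/2$. For $t\le2d$ we have $t/(2\sigma^2)\le\varepsilon/4\le g/2$ and $\varepsilon/8\le g/4$. The exponent in eq. (3) is thus at least $gt/4$. Integrating over $[d,2d]$ only,

$$h(y)\ge\frac{\gamma s}{16}\,e^{us/4}\,\mu(y)\ge\frac{s}{16}\,\bigl(\gamma e^{s/16}\bigr)\,e^{us/8}\,\mu(y)\ge2u\,\mu(y).$$

Hence $|\mu'(y)|=\varepsilon u\,\mu(y)\le(\varepsilon/2)h(y)$. In both cases $\psi|\mu'|\le(\varepsilon/2)f$.

Adding the three bounds gives $|f'|\le(\varepsilon/8+\varepsilon/4+\varepsilon/2)f\le\varepsilon f$. □
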